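# Infinite Products of Holomorphic Mappings with a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a holomorphic self-mapping of a bounded domain in a reflexive complex Banach space, with a fixed point $a$. We prove that the iterates of $F$ converge in norm at every point if and only if the powers of $F'(a)$ converge in the strong operator topology. Among spaces with a Schauder basis, this principle characterizes reflexivity. On bounded uniformly convex domains it holds for arbitrary infinite products of holomorphic self-mappings with a common fixed point, convergence being required from every starting index. We deduce a von Neumann–Halperin theorem for holomorphic retractions of such domains with a common fixed point. In the Hilbert ball we obtain norm convergence for iterated compositions and metric convex combinations of resolvents of holomorphic self-mappings with a common fixed point. Both applications allow summable, possibly discontinuous perturbations.

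## 1. Introduction

A common point of several sets can often be found by repeatedly applying retractions onto them. For orthogonal projections onto closed subspaces of a Hilbert space, the cyclic method converges in norm, by theorems of J. von Neumann [22] and I. Halperin [15]. R. E. Bruck and S. Reich [5] proved the same for norm-one projections in uniformly convex spaces. Without linearity, norm convergence can fail even in Hilbert space, both for nearest point projections [18] and for averaged nonexpansive mappings [13]. It is usually recovered by assuming compactness, regularity or symmetry (see, for instance, [2]).

This division is visible in the work of S. Reich and Z. Salinas [25] on infinite products of discontinuous operators. They obtain strong convergence for approximations of linear projections and of odd retractions. In the Hilbert ball $(\mathbb B,\rho)$ they consider resolvents $J_{r_i}$ with a common fixed point, and operators satisfying
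$$\rho(A_n^{(i)}x,J_{r_i}x)\le\gamma_n\rho(0,x),\qquad \sum_n\gamma_n<\infty .$$
Here their conclusion is that the infinite products of $\rho$-convex combinations of the $A_n^{(i)}$ converge *weakly*.

Norm-one projections and Möbius transformations are both holomorphic self-mappings of a ball. We show that holomorphy can take the place of linearity. Our two main results are the following.

**(A)** *If $F$ is a holomorphic self-mapping of a bounded domain in a reflexive space and $Fa=a$, then $F^nx$ converges in norm for every $x$ if and only if $F'(a)^nv$ converges in norm for every $v$* (Theorem 4.3).

**(B)** *If $F_1,F_2,\dots$ are holomorphic self-mappings of a bounded uniformly convex domain, all fixing $a$, then $F_n\cdots F_{m+1}x$ converges in norm for all $m$ and $x$ if and only if $F_n'(a)\cdots F_{m+1}'(a)v$ converges in norm for all $m$ and $v$* (Theorem 5.3).

The closest earlier result we know is due to E. Vesentini [28]. For bounded convex domains, it characterizes *locally uniform* convergence of $(F^n)$ by a spectral condition equivalent to convergence of $F'(a)^n$ in *operator norm*. That condition forces the range of $I-F'(a)$ to be closed, so it does not cover von Neumann's theorem. Other constructions of retractions, under assumptions of ergodic type, appear in [3, 27]. P. Mazet and J.-P. Vigué [21] used weak limits to show that nonempty fixed point sets of holomorphic self-mappings of bounded convex domains in reflexive spaces are holomorphic retracts. For the Hilbert ball, weak convergence theorems are proved in [19, 24, 26].

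Section 2 contains background material, and Section 3 treats summable errors. In Section 4 we prove (A), obtain strong convergence of Mann iterations and resolvents, and examine the need for reflexivity. Section 5 contains (B) and its applications to retractions and ergodic means. In Section 6 we strengthen the above theorem of Reich and Salinas to norm convergence when the operators defining the resolvents are holomorphic.

## 2. Preliminaries

Throughout, $E$ is a complex Banach space, $D\subset E$ is a bounded domain and $\mathbb D$ is the open unit disc. We write $\operatorname{Hol}_a(D)$ for the set of holomorphic self-mappings of $D$ which fix $a\in D$. A sequence of mappings *converges strongly* if it converges in the norm of $E$ at each point. Given self-mappings $F_1,F_2,\dots$ of a set, we put
$$G_{n,m}:=F_nF_{n-1}\cdots F_{m+1}\quad(n>m\ge0),\qquad G_{m,m}:=I .$$

A *combination* of $T_1,\dots,T_N$ is an operator obtained from them by finitely many compositions and convex combinations with positive weights, each $T_i$ being used at least once.

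### 2.1. Holomorphic mappings

Our general references are [12] and [17, Chapter III]. By the Cauchy estimates, each point of $D$ has a neighborhood on which all holomorphic self-mappings of $D$ share one Lipschitz constant. In particular, $F'(a)$ is power bounded for every $F\in\operatorname{Hol}_a(D)$. We use Vitali's theorem in the following standard form.

**Lemma 2.1.** *Let $f_n:D\to E$ be uniformly bounded holomorphic mappings which converge strongly on a nonempty open set. Then they converge strongly on $D$ to a holomorphic mapping $f$, and $f_n'(x)\to f'(x)$ strongly for each $x\in D$.*

Convergence spreads through $D$ by the vector-valued Vitali theorem on complex lines, and the last assertion follows from Cauchy's formula.

### 2.2. Convex domains

Let $D$ be convex. By separation and the maximum principle,

(2.1) a holomorphic mapping of a domain into $\overline D$ which takes one value in $D$ takes all its values in $D$.

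The Kobayashi distance $k_D$ is complete and induces the norm topology, and holomorphic self-mappings are $k_D$-nonexpansive [16]. Lempert's theorem [20], extended to infinite dimensions in [9], states that
$$\begin{aligned}\tanh k_D(x,y)&=\sup\{|f(y)|: f:D\to\mathbb D\text{ holomorphic},\ f(x)=0\}\\&=\inf\{s\in(0,1):\varphi(0)=x,\ \varphi(s)=y\text{ for some holomorphic }\varphi:\mathbb D\to D\}.\end{aligned}\tag{2.2}$$
By rescaling, every $s\in(\tanh k_D(x,y),1)$ belongs to the last set. Averaging two discs therefore gives
$$k_D\big((1-t)x+ty,(1-t)x'+ty'\big)\le\max\{k_D(x,x'),k_D(y,y')\},\qquad 0\le t\le1.\tag{2.3}$$

Let $F:D\to D$ be holomorphic and let $r>0$. By the Earle–Hamilton theorem [10], for each $x\in D$ the equation
$$z=\frac1{1+r}x+\frac r{1+r}Fz\tag{2.4}$$
has a unique solution $z=W_rx$ in $D$, obtained by successive approximations. By Lemma 2.1, the *resolvent* $W_r$ is holomorphic. Clearly $\operatorname{Fix}(W_r)=\operatorname{Fix}(F)$.

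### 2.3. Linear operators

If $L$ is a power bounded operator on a reflexive space $E$, the mean ergodic theorem gives
$$E=\operatorname{Fix}(L)\oplus\overline{\operatorname{Ran}}(I-L),\tag{2.5}$$
and the Cesàro means of $(L^n)$ converge strongly to the associated projection $P$ onto $\operatorname{Fix}(L)$. Moreover, if $t_j\in[0,1]$ and $\sum_j t_j(1-t_j)=\infty$, then
$$\prod_{j=1}^n\big((1-t_j)I+t_jL\big)\to P\quad\text{strongly}.\tag{2.6}$$
Indeed, $L$ is a contraction in the equivalent norm $\sup_{n\ge0}\|L^nv\|$. By [8], the Mann iterates of a nonexpansive self-mapping of a bounded convex set have displacement $O\big((\sum_{j\le n}t_j(1-t_j))^{-1/2}\big)$. Hence the products in (2.6) tend to zero on $\operatorname{Ran}(I-L)$, and (2.5) applies.

We also need the Main Theorem of [1], which builds on [5, 23].

**Theorem 2.2.** *Let $L$ be a combination of linear projections $P_1,\dots,P_N$ of norm at most one on a uniformly convex or uniformly smooth complex Banach space. Then $(L^n)$ converges strongly. In the uniformly convex case, the limit is a projection onto $\bigcap_i\operatorname{Ran}(P_i)$.*

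### 2.4. The Hilbert ball

Let $\mathbb B$ be the open unit ball of a complex Hilbert space with norm $|\cdot|$, and let $\rho=k_{\mathbb B}$; see [14]. We have $\rho(0,x)=\operatorname{artanh}|x|$, and on $\mathbb B_s:=\{x:|x|\le s\}$, $s<1$,
$$|x-y|\le\rho(x,y)\le(1-s^2)^{-1}|x-y|.\tag{2.7}$$
The Möbius transformation $\mathcal M_y$ is a holomorphic automorphism of $\mathbb B$ which sends $0$ to $y$.

The space $(\mathbb B,\rho)$ is CAT(0), since any three points lie in a finite-dimensional section (see [4, Chapter II.10]). Denote by $(1-t)x\oplus ty$ the point dividing the geodesic from $x$ to $y$ in the ratio $t:(1-t)$. Then
$$\rho\big(0,(1-t)x\oplus ty\big)^2\le(1-t)\rho(0,x)^2+t\rho(0,y)^2-t(1-t)\rho(x,y)^2,\tag{2.8}$$
$$\rho\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)\le(1-t)\rho(x,x')+t\rho(y,y').\tag{2.9}$$
A *$\rho$-combination* of operators is defined like a combination, using the operations $(1-t)U_1\oplus tU_2$, $0<t<1$, in place of linear convex combinations.

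Let $T:\mathbb B\to\mathbb B$ be holomorphic, $r>0$ and $t=r/(1+r)$. The *metric resolvent* $J_r$ of $T$, used in [19, 25], assigns to $x$ the unique solution $z$ of
$$z=(1-t)x\oplus tTz .\tag{2.10}$$
It is $\rho$-nonexpansive and $\operatorname{Fix}(J_r)=\operatorname{Fix}(T)$. Neither metric resolvents nor $\rho$-combinations of holomorphic mappings need be holomorphic.

## 3. Exact and inexact orbits

The following principle is essentially contained in [7] and [25]. We include its short proof.

**Proposition 3.1.** *Let $F_1,F_2,\dots$ be nonexpansive self-mappings of a complete metric space $(X,d)$ with a common fixed point $a$. Suppose that for all $m\ge0$ and $x\in X$, the sequence $(G_{n,m}x)_n$ converges to a point of a closed set $Z$.*

(i) *If $\sum_n d(x_n,F_nx_{n-1})<\infty$, then $(x_n)$ converges to a point of $Z$.*

(ii) *If arbitrary operators $A_n:X\to X$ satisfy*
$$d(A_nx,F_nx)\le\gamma_n\big(1+d(a,x)\big)\quad(x\in X),\qquad\sum_n\gamma_n<\infty,\tag{3.1}$$
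*then $A_n\cdots A_1x$ converges to a point of $Z$ for each $x\in X$.*

*Proof.* In (i), induction gives $d(x_n,G_{n,m}x_m)\le\sum_{j>m}d(x_j,F_jx_{j-1})$ for $n\ge m$. The right-hand side tends to zero as $m\to\infty$, so $(x_n)$ is Cauchy and its limit lies in $Z$.

In (ii), the points $x_n=A_n\cdots A_1x$ satisfy $1+d(a,x_n)\le(1+\gamma_n)(1+d(a,x_{n-1}))$. They are therefore bounded, and (i) applies. □

When (3.1) holds, we call $(A_n)$ a *summable approximation* of $(F_n)$, or of $F$ if $F_n=F$ for all $n$. This notion does not depend on the base point. In convex domains it always refers to $d=k_D$.

**Remark 3.2.** Let $(A_n)$ and $(B_n)$ be summable approximations of nonexpansive mappings $T$ and $S$ which fix $a$, with the same $\gamma_n$. Then
$$d(A_nB_nx,TSx)\le\gamma_n\big(1+d(a,B_nx)\big)+d(B_nx,Sx)\le\gamma_n(2+\gamma_n)\big(1+d(a,x)\big).$$
Together with (2.3) and (2.9), this shows that summable approximations pass to combinations and $\rho$-combinations.

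## 4. Reflexive Banach spaces

We study the Taylor coefficients of $G_{n,0}$ one at a time. As in H. Cartan's uniqueness theorem (see [12]), the Cauchy estimates control all compositions simultaneously. The main step is to show that, once the lower coefficients converge, the next one behaves like an inexact orbit of the linearized product.

### 4.1. Taylor polynomials

After a translation we may assume that $a=0$. Let $\mathcal P_k$ be the space of polynomials $p(\zeta)=\sum_{j=1}^k\zeta^jp_j$, $p_j\in E$, with norm $\sum_j\|p_j\|$, and let $\mathcal P_0=\{0\}$. For an $E$-valued holomorphic germ $f$ with $f(0)=0$, let $[f]_k\in\mathcal P_k$ be its Taylor polynomial of order $k$. Each $G\in\operatorname{Hol}_0(D)$ acts on $\mathcal P_k$ by
$$G_*p:=[G\circ p]_k .$$

**Lemma 4.1.** *Let $k\ge1$ and $G\in\operatorname{Hol}_0(D)$.*

(i) *$[G\circ f]_k=G_*[f]_k$. In particular, the action respects composition and truncation.*

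(ii) *$G_*(p+\zeta^kv)=G_*p+\zeta^kG'(0)v$ for $p\in\mathcal P_k$ and $v\in E$.*

(iii) *On each bounded subset of $\mathcal P_k$, the mapping $G_*$ is bounded and Lipschitz, with constants independent of $G$.*

*Proof.* There is a closed ball $B\subset D$ about $0$ on which all $G\in\operatorname{Hol}_0(D)$ have a common Lipschitz constant $K$. Hence $f-g=O(\zeta^{k+1})$ implies $G\circ f-G\circ g=O(\zeta^{k+1})$, which gives (i). Assertion (ii) follows from
$$G(p(\zeta)+\zeta^kv)-G(p(\zeta))=\zeta^k\int_0^1G'\big(p(\zeta)+t\zeta^kv\big)v\,dt=\zeta^kG'(0)v+O(\zeta^{k+1}).$$
Given $b>0$, choose $\tau\in(0,1)$ so that $p(\zeta)\in B$ whenever $\|p\|\le b$ and $|\zeta|\le\tau$. The Cauchy estimates on $|\zeta|=\tau$ yield
$$\|G_*p-G_*q\|\le kK\tau^{-k}\|p-q\|\qquad(\|p\|,\|q\|\le b).$$
Since $G_*0=0$, this proves (iii). □

**Proposition 4.2.** *Let $E$ be reflexive, let $\mathcal F\subset\operatorname{Hol}_0(D)$ be a nonempty commuting family, and put $Y=\bigcap_{F\in\mathcal F}\operatorname{Fix}(F'(0))$. Suppose that $F_1,F_2,\ldots\in\operatorname{Hol}_0(D)$ satisfy:*

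(a) *for each $k$, every $p\in\mathcal P_k$ fixed by all $F_*$, $F\in\mathcal F$, is fixed by all $(F_n)_*$;*

(b) *for all $m\ge0$ and $v\in E$, the sequence $(G_{n,m}'(0)v)_n$ converges to a point of $Y$.*

*Then $G_{n,0}$ converges strongly to a holomorphic mapping $R:D\to\overline D$. If $D$ is convex, then $R(D)\subset\bigcap_{F\in\mathcal F}\operatorname{Fix}(F)$.*

*Proof.* Fix $u\in E$ so small that $\zeta u\in D$ for $|\zeta|\le2$, and put $f_n(\zeta)=G_{n,0}(\zeta u)$. Call an element of $\mathcal P_k$ *invariant* if it is fixed by $F_*$ for every $F\in\mathcal F$.

**Claim.** For each $k$, the sequence $([f_n]_k)_n$ converges to an invariant element of $\mathcal P_k$.

This is trivial for $k=0$. Assume that $[f_n]_{k-1}\to q$, where $q\in\mathcal P_{k-1}$ is invariant.

We first extend $q$ to an invariant element of $\mathcal P_k$. By Lemma 4.1(i), each $F_*$, $F\in\mathcal F$, maps the affine subspace $q+\zeta^kE$ of $\mathcal P_k$ into itself. By (ii), these commuting mappings are affine and continuous there, and hence weakly continuous. By (iii), the orbit of $q$ under the semigroup they generate is bounded. The closed convex hull of this orbit is weakly compact and is mapped into itself by each $F_*$. The Markov–Kakutani theorem now provides an invariant $\tilde q\in q+\zeta^kE$.

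Write
$$[f_n]_k=\tilde q+\zeta^kv_n+e_n,\qquad e_n:=[f_n]_{k-1}-q\to0 .$$
The sequence $(v_n)$ is bounded by the Cauchy estimates. For $n\ge m$, Lemma 4.1 and assumption (a) give
$$(G_{n,m})_*[f_m]_k=[f_n]_k,\qquad (G_{n,m})_*(\tilde q+\zeta^kv_m)=\tilde q+\zeta^kG_{n,m}'(0)v_m .$$
The two arguments of $(G_{n,m})_*$ stay in a bounded set and differ by $e_m$. Comparing the coefficients of $\zeta^k$ and using Lemma 4.1(iii), we obtain
$$\|v_n-G_{n,m}'(0)v_m\|\le C\|e_m\|\qquad(n\ge m),\tag{4.1}$$
where $C$ depends on neither $n$ nor $m$.

By (b), $G_{n,m}'(0)v_m$ tends to some $y_m\in Y$ as $n\to\infty$. Thus $\limsup_n\|v_n-y_m\|\le C\|e_m\|$. Since $e_m\to0$, the sequence $(v_n)$ is Cauchy and its limit $v$ belongs to $Y$. Therefore $[f_n]_k\to\tilde q+\zeta^kv$, which is invariant by Lemma 4.1(ii). The claim is proved.

The $j$-th Taylor coefficient of $f_n$ has norm at most $2^{-j}\sup_{x\in D}\|x\|$. Hence the claim implies that $f_n(1)=G_{n,0}u$ converges. This holds for all small $u$, so by Lemma 2.1, $G_{n,0}$ converges strongly on $D$ to a holomorphic mapping $R$.

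By Cauchy's formula, the Taylor polynomials of $R(\zeta u)$ are the limits found in the claim. So $F(R(\zeta u))$ and $R(\zeta u)$ have the same Taylor series for each $F\in\mathcal F$, and $FR=R$ near $0$. If $D$ is convex, then $R(D)\subset D$ by (2.1), and $FR=R$ on $D$ by the identity theorem. □

Note that the errors $e_m$ need not be summable, because (4.1) is uniform over compositions of all lengths.

### 4.2. Iterates

**Theorem 4.3.** *Let $D$ be a bounded domain in a reflexive complex Banach space and let $F\in\operatorname{Hol}_a(D)$. The following are equivalent:*

(i) *the powers $F'(a)^n$ converge strongly;*

(ii) *the iterates $F^n$ converge strongly on $D$;*

(iii) *$\|F^{n+1}x-F^nx\|\to0$ for all $x$ in some nonempty open subset of $D$.*

*If these conditions hold and $D$ is convex, then $\lim_n F^n$ is a holomorphic retraction of $D$ onto $\operatorname{Fix}(F)$.*

*Proof.* Under (i), every limit $\lim_n F'(a)^nv$ is fixed by $F'(a)$. Proposition 4.2, with $\mathcal F=\{F\}$ and $F_n=F$, gives (ii) and the last assertion. Clearly (ii) implies (iii).

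Under (iii), Lemma 2.1 and the identity theorem show that $F^{n+1}-F^n\to0$ strongly on $D$, and that $F'(a)^n(I-F'(a))\to0$ strongly. Since $F'(a)$ is power bounded, (2.5) gives (i). □

**Remark 4.4.** The equivalence of (i) and (ii) also holds, as $t\to\infty$, for a semigroup $(S_t)_{t\ge0}\subset\operatorname{Hol}_a(D)$. Apply Proposition 4.2 to $\mathcal F=\{S_t:t\ge0\}$ and $F_n=S_{t_n-t_{n-1}}$, for an arbitrary sequence $0=t_0<t_1<\cdots$ tending to infinity.

### 4.3. Mann iterations and resolvents

The next two theorems make no assumption on the derivative, and none on the norm beyond reflexivity. The analogue of the first for nonexpansive mappings is false in Hilbert space [13].

**Theorem 4.5.** *Let $D$ be a bounded convex domain in a reflexive complex Banach space, and let $F:D\to D$ be holomorphic with a fixed point. Put $F_n=(1-t_n)I+t_nF$, where $t_n\in[0,1]$ and $\sum_n t_n(1-t_n)=\infty$. Then $F_n\cdots F_1$ converges strongly to a holomorphic retraction onto $\operatorname{Fix}(F)$. If $(A_n)$ is a summable approximation of $(F_n)$, then $A_n\cdots A_1x$ converges in norm to a fixed point of $F$ for each $x\in D$.*

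*Proof.* Take $\mathcal F=\{F\}$ in Proposition 4.2. Condition (a) holds because $(F_n)_*p=(1-t_n)p+t_nF_*p$, and (b) follows from (2.6). This proves the first assertion. It applies equally to each tail of $(F_n)$, so the second assertion follows from Proposition 3.1. □

Recall that a retraction $Q$ of $D$ is *sunny* if $Q((1-t)Qx+tx)=Qx$ whenever $t\ge0$ and the argument lies in $D$. For the Hilbert ball, strong convergence of resolvents is classical [14].

**Theorem 4.6.** *Let $D$ be a bounded convex domain in a reflexive complex Banach space, and let $F:D\to D$ be holomorphic with a fixed point. As $r\to\infty$, the resolvents $W_r$ converge strongly to a sunny holomorphic retraction of $D$ onto $\operatorname{Fix}(F)$.*

*Proof.* Assume that $F0=0$, and let $R=\lim_n((I+F)/2)^n$ be the retraction given by Theorem 4.5. For each $p\in\operatorname{Fix}(F)$, Lemma 2.1 and (2.6) show that $R'(p)$ is a projection with kernel $\overline{\operatorname{Ran}}(I-F'(p))$. We claim that
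$$W_rx\to p\quad\text{whenever }x\in D,\ p\in\operatorname{Fix}(F),\ x-p\in\operatorname{Ker}R'(p).\tag{4.2}$$
Choose $v\in E$ so that $x'=p+(I-F'(p))v$ is as close to $x$ as we please, and put $z_r=p+v/r$. Then $x_r:=z_r+r(z_r-Fz_r)\to x'$, and $W_rx_r=z_r$ for large $r$. The mappings $W_r$ have a common Lipschitz constant $K$ near $x$. Hence $\limsup_r\|W_rx-p\|\le K\|x-x'\|$, and (4.2) follows.

Put $P=R'(0)$ and define, for $y$ near $0$,
$$\Psi(y)=R(Py)+\big(I-R'(R(Py))\big)(I-P)y .$$
This mapping is holomorphic, $\Psi(0)=0$ and $\Psi'(0)=P^2+(I-P)^2=I$. By the inverse function theorem, each $x$ near $0$ equals $\Psi(y)$ for some $y$. Such an $x$ satisfies the hypotheses of (4.2) with $p=R(Py)$.

By Lemma 2.1 and (2.1), $W_r$ converges strongly to some $Q\in\operatorname{Hol}_0(D)$. Since $\|W_rx-FW_rx\|\le\operatorname{diam}(D)/r$, the mapping $Q$ is a retraction onto $\operatorname{Fix}(F)$. By (4.2), $Q((1-t)Qx+tx)=Qx$ for $x$ near $0$ and $t\in[0,1]$. The identity theorem, applied first in $x$ and then in $t$, shows that $Q$ is sunny. □

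### 4.4. The role of reflexivity

The construction below adapts the use of diagonal operators by V. P. Fonf, M. Lin and P. Wojtaszczyk [11].

**Theorem 4.7.** *Let $E$ be a nonreflexive complex Banach space with a Schauder basis. There are a bounded domain $D\subset E$ and $F\in\operatorname{Hol}_0(D)$ such that $F'(0)^n$ converges strongly, but $F^n$ does not.*

*Proof.* By Zippin's theorem [29], $E$ has a basis $(e_j)_{j\ge0}$ which is not boundedly complete. Thus there is a scalar sequence $c=(c_j)_{j\ge1}$ such that $\sum_j c_je_j$ diverges but has bounded partial sums. Let $Y$ be the closed span of $(e_j)_{j\ge1}$. We identify $E$ with $\mathbb C\times Y$, and elements of $Y$ with their coefficient sequences. For any scalar sequence $y$, put
$$N(y)=\sup_{1\le l\le n}\Big\|\sum_{j=l}^ny_je_j\Big\| .$$
This is an equivalent norm on $Y$, and we may assume that $N(c)<1$.

Let $Ly=((1-2^{-j})y_j)_{j\ge1}$. Then $L=\sum_{l\ge1}2^{-l}Q_l$, where $Q_l$ replaces the coordinates with $j<l$ by zero. Hence $N(Ly)\le N(y)$ for every sequence $y$. By density of the finitely supported sequences, $L^n\to0$ strongly on $Y$. Also, $b:=c-Lc=\sum_j2^{-j}c_je_j$ belongs to $Y$. Define
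$$D=\{(z,y)\in\mathbb D\times Y:N(y-z^2c)<1\},\qquad F(z,y)=(z,Ly+z^2b).$$
The set $D$ is bounded and open. It is connected because it contains $\mathbb D\times\{0\}$ and its fibers over $\mathbb D$ are convex. Since $Ly+z^2b-z^2c=L(y-z^2c)$, we have $F\in\operatorname{Hol}_0(D)$.

The powers of $F'(0):(z,y)\mapsto(z,Ly)$ converge strongly. However, $F^n(z,0)=(z,z^2(c-L^nc))$. For $z\ne0$ the second component tends coordinatewise to $z^2c\notin Y$, so it has no limit in $Y$. □

## 5. Uniformly convex domains

For a bounded convex domain $D$, the function $\delta(x)=\operatorname{dist}(x,E\setminus D)$ is concave on $D$. We call $D$ *uniformly convex* if for each $\theta>0$ there is $\beta>0$ such that $\delta((x+y)/2)\ge\beta$ whenever $x,y\in D$ and $\|x-y\|\ge\theta$. Open unit balls of uniformly convex spaces are examples.

### 5.1. Analytic discs

Let $\mathcal D_a$ be the set of holomorphic $\varphi:\mathbb D\to D$ with $\varphi(0)=a$. The set $\{\varphi'(0):\varphi\in\mathcal D_a\}$ is convex, balanced and bounded, and contains a ball about $0$. Its Minkowski functional $\kappa$, the Kobayashi metric at $a$, is therefore an equivalent norm on $E$. For every $G\in\operatorname{Hol}_a(D)$, the operator $G'(a)$ is a $\kappa$-contraction.

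The next lemma is a stable form of the uniqueness of extremal discs in Lempert's theory. For a related convexity property of $k_D$, see [6].

**Lemma 5.1.** *Let $D$ be bounded and uniformly convex, and let $\varepsilon,\sigma\in(0,1)$. There is $\eta>0$ such that, for $\varphi,\psi\in\mathcal D_a$,*
$$\kappa\Big(\frac{\varphi'(0)+\psi'(0)}2\Big)>1-\eta\quad\Longrightarrow\quad\|\varphi(\zeta)-\psi(\zeta)\|<\varepsilon\ \text{ for }|\zeta|\le\sigma .$$
*In particular, the norm $\kappa$ is uniformly convex.*

*Proof.* We may assume that $\operatorname{diam}D\le1$. Suppose that $\|\varphi(\zeta_0)-\psi(\zeta_0)\|\ge\varepsilon$ for some $|\zeta_0|\le\sigma$. Put $\theta=\varepsilon(1-\sqrt\sigma)/2$, let $\beta$ correspond to $\theta$, and take $\tau\in(\sqrt\sigma,1)$.

By Cauchy's formula, the mean of $\|\varphi(\tau\zeta)-\psi(\tau\zeta)\|$ over the unit circle is at least $2\theta$. This function is at most $1$, so it is at least $\theta$ on some set $\Gamma$ of normalized measure exactly $\theta$. Put
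$$\chi(\zeta)=\tfrac12\big(\varphi(\tau\zeta)+\psi(\tau\zeta)\big),\qquad w=\chi'(0),$$
and note that $\|w\|\le1$. Fix $t\in(0,1/2)$, independent of $\varphi$, $\psi$ and $\tau$, so small that
$$(\beta/2)^\theta\big(t\delta(a)\big)^{1-\theta}\ge2t .$$

By concavity, the disc $\chi_t=(1-t)\chi+ta$ satisfies $\delta(\chi_t)\ge\beta/2$ on $\Gamma$ and $\delta(\chi_t)\ge t\delta(a)$ on the whole circle. Let $g$ be the bounded outer function with $g(0)>0$ whose boundary modulus is $\beta/2$ on $\Gamma$ and $t\delta(a)$ off $\Gamma$. Then $g(0)\ge2t$. Define
$$\omega(\zeta)=\chi_t(\zeta)+\zeta g(\zeta)w .$$
For $\ell\in E^*$ of norm one, the bounded harmonic function $\operatorname{Re}\ell\circ\omega$ has, almost everywhere, boundary values at most
$$\operatorname{Re}\ell(\chi_t)+\delta(\chi_t)\le\sup_D\operatorname{Re}\ell .$$
By the maximum principle and separation, $\omega(\mathbb D)\subset\overline D$. Since $\omega(0)=a$, (2.1) gives $\omega\in\mathcal D_a$.

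Now $\omega'(0)=(1-t+g(0))w$, so $\kappa(w)\le1/(1+t)$. Letting $\tau\to1$ proves the implication with $\eta=t/(1+t)$.

Finally, take $\sigma=1/2$. If $\kappa(u),\kappa(v)<1$ and $\kappa((u+v)/2)>1-\eta$, apply the implication to discs with derivatives $u$ and $v$. The Cauchy estimate gives $\|u-v\|\le2\varepsilon$, so $\kappa$ is uniformly convex. □

Next we show that an orbit which does not tend to $a$ eventually lies on nearly extremal discs.

**Lemma 5.2.** *Let $D$ be bounded and convex, let $F_n\in\operatorname{Hol}_a(D)$, and suppose that $x_n=G_{n,0}x$ does not converge to $a$. There is $\sigma\in(0,1)$ with the following property. For each $\eta>0$ there are $m\ge0$, $s\in(0,\sigma)$ and $\varphi\in\mathcal D_a$ such that the discs $\varphi_n=G_{n,m}\circ\varphi$, $n\ge m$, satisfy*
$$\varphi_n(s)=x_n,\qquad\inf_{n\ge m}\kappa(\varphi_n'(0))>1-\eta .$$

*Proof.* The numbers $r_n=\tanh k_D(a,x_n)$ decrease to some $r\in(0,1)$. Fix $\sigma\in(r,1)$. Given $\eta$, choose $s\in(r,\sigma)$ with
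$$\frac{1+\sigma}{1-\sigma}\Big(1-\frac rs\Big)<\eta ,$$
and then $m$ with $r_m<s$. By (2.2), there is $\varphi\in\mathcal D_a$ with $\varphi(s)=x_m$. Thus $\varphi_n(s)=x_n$ for $n\ge m$.

Let $f:D\to\mathbb D$ be holomorphic, with $f(a)=0$ and $f(x_n)\ge0$. By the Schwarz lemma, $h(\zeta)=f(\varphi_n(\zeta))/\zeta$ has modulus at most $1$, and $|f'(a)v|\le\kappa(v)$ for all $v$. Harnack's inequality for $1-\operatorname{Re}h$ yields
$$1-\kappa(\varphi_n'(0))\le1-\operatorname{Re}h(0)\le\frac{1+\sigma}{1-\sigma}\Big(1-\frac{f(x_n)}s\Big).$$
By (2.2), the supremum of $f(x_n)$ over all such $f$ is $r_n\ge r$. The assertion follows. □

### 5.2. Infinite products

**Theorem 5.3.** *Let $D$ be a bounded uniformly convex domain and let $F_1,F_2,\ldots\in\operatorname{Hol}_a(D)$. The following are equivalent:*

(i) *for each $m\ge0$, the products $F_n'(a)\cdots F_{m+1}'(a)$ converge strongly as $n\to\infty$;*

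(ii) *for each $m\ge0$, the products $F_n\cdots F_{m+1}$ converge strongly on $D$ as $n\to\infty$.*

*In this case, denote the respective limits by $P_m$ and $Q_m$. Then $Q_m\in\operatorname{Hol}_a(D)$. If $H\in\operatorname{Hol}_a(D)$ satisfies $H'(a)P_m=P_m$ for all $m$, then $HQ_m=Q_m$ for all $m$.*

*Proof.* By Lemma 2.1, (ii) implies (i). Assume (i). After shifting the indices, it suffices to consider $x_n=G_{n,0}x$, and we may assume that this sequence does not tend to $a$.

Take $\sigma$ from Lemma 5.2. Given $\varepsilon\in(0,1)$, take $\eta$ from Lemma 5.1, and then $m$, $s$ and $\varphi$ from Lemma 5.2. The vectors $v_n=\varphi_n'(0)=G_{n,m}'(a)\varphi'(0)$ converge to $v=P_m\varphi'(0)$, and $\kappa(v)>1-\eta$. Thus $\kappa((v_n+v_l)/2)>1-\eta$ for all large $n$ and $l$. By Lemma 5.1,
$$\|x_n-x_l\|=\|\varphi_n(s)-\varphi_l(s)\|<\varepsilon .$$
Hence $(x_n)$ is Cauchy. The limit mapping belongs to $\operatorname{Hol}_a(D)$ by Lemma 2.1 and (2.1).

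If $H$ is as in the statement, then $(H\circ\varphi_n)'(0)=H'(a)v_n\to v$ as well. Lemma 5.1, applied to $\varphi_n$ and $H\circ\varphi_n$, gives $\|Hx_n-x_n\|<\varepsilon$ for large $n$. Since $\varepsilon$ is arbitrary, $H$ fixes $\lim_n x_n$. □

### 5.3. Retractions and ergodic means

Holomorphic retractions fixing the center of a ball need not be linear. An example on the Euclidean ball of $\mathbb C^2$ is $(z,w)\mapsto(z+w^2/2,0)$. The next result extends the linear convergence theorems behind [25, Theorems 4.1–4.3] to such mappings.

**Theorem 5.4.** *Let $R_1,\dots,R_N\in\operatorname{Hol}_a(D)$ be retractions of a bounded convex domain, and let $T$ be a combination of them. For each $i$, let $(A_n^{(i)})_n$ be a summable approximation of $R_i$, and let $A_n$ be the corresponding combination of $A_n^{(1)},\dots,A_n^{(N)}$.*

(i) *If $D$ is uniformly convex, then $T^n$ converges strongly to a holomorphic retraction onto $\bigcap_iR_i(D)$. For each $x\in D$, the sequence $A_n\cdots A_1x$ converges in norm to a point of this intersection.*

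(ii) *If $D$ is the open unit ball of a uniformly smooth space and $a=0$, the same conclusions hold with $\operatorname{Fix}(T)$ in place of the intersection.*

*Proof.* The operators $R_i'(a)$ are $\kappa$-contractive projections, and by the chain rule $T'(a)$ is a combination of them.

In case (i), $\kappa$ is uniformly convex by Lemma 5.1. By Theorem 2.2, $T'(a)^n$ converges strongly to a projection $P$ with $R_i'(a)P=P$ for all $i$. Apply Theorem 5.3 with $F_n=T$ and $H=R_i$. The limit of $T^n$ takes its values in $\bigcap_iR_i(D)$, and it fixes this set pointwise because $T$ does.

In case (ii), $E$ is reflexive and $\kappa$ is its original norm. Apply Theorems 2.2 and 4.3.

In both cases, the assertion about $(A_n)$ follows from Remark 3.2 and Proposition 3.1. □

**Remark 5.5.** Convexity alone is not enough in Theorem 5.3 or Theorem 5.4(i). The retractions $R_1(z,w)=(z,0)$ and $R_2(z,w)=(z,z^2)$ of the bidisc have the same derivative at $0$. Yet their alternating products oscillate whenever $z\ne0$, and $(R_2R_1)^n=R_2$ does not map into the intersection of their ranges.

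The same two lemmas give a mean ergodic theorem with norm convergence.

**Theorem 5.6.** *Let $D$ be the open unit ball of a uniformly convex complex Banach space and let $F\in\operatorname{Hol}_0(D)$. For each $x\in D$, the means $\frac1n\sum_{j=0}^{n-1}F^jx$ converge in norm to a fixed point of $F$.*

*Proof.* We may assume that $x_n=F^nx$ does not tend to $0$. Given $\varepsilon\in(0,1)$, choose $\eta$, $m$, $s$ and $\varphi$ as in the proof of Theorem 5.3, and put $v_n=\varphi_n'(0)=F'(0)^{n-m}\varphi'(0)$. The linear disc $\zeta\mapsto\zeta v_n$ belongs to $\mathcal D_0$. Comparing it with $\varphi_n$ by Lemma 5.1, we get $\|x_n-sv_n\|<\varepsilon$ for all $n\ge m$.

The means of $(v_n)$ converge to a point of $\operatorname{Fix}(F'(0))$. Since $\varepsilon$ is arbitrary, the means of $(x_n)$ converge to some $p\in\operatorname{Fix}(F'(0))$, and $\|p\|\le\|x\|<1$.

If $p\neq0$, put $u=p/\|p\|$. The discs $\zeta u$ and $F(\zeta u)$ both have derivative $u$ at $0$, and $\kappa(u)=1$. They coincide by Lemma 5.1, so $Fp=p$. □

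## 6. The Hilbert ball

E. Kopecká and S. Reich [19] proved weak convergence for iterated compositions and $\rho$-convex combinations of metric resolvents with a common fixed point. Theorem 4.3 does not apply directly, since these operators need not be holomorphic. We show instead that, when the underlying mappings are holomorphic, their exact orbits are inexact orbits of a holomorphic mapping, with summable errors.

In this section $C$ denotes constants which may depend on $s$ and on the operators, but not on the points of $\mathbb B_s$.

**Lemma 6.1.** *For $y,z\in\mathbb B_s$ and $t\in[0,1]$,*
$$\big|\big((1-t)y\oplus tz\big)-\big((1-t)y+tz\big)\big|\le C|y-z|^2 .$$

*Proof.* Put $u=\mathcal M_y^{-1}(z)$. By (2.7), $|u|=\tanh\rho(y,z)\le C|y-z|$. The assertion is trivial if $u=0$ or $|u|>1/2$. Otherwise,
$$(1-t)y\oplus tz=\mathcal M_y(\lambda u),\qquad\lambda=\frac{\tanh(t\operatorname{artanh}|u|)}{|u|}=t+O(|u|^2).$$
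The Cauchy estimates give $\|\mathcal M_y'(0)\|\le1$ and $\mathcal M_y(w)=y+\mathcal M_y'(0)w+O(|w|^2)$ for $|w|\le1/2$, uniformly in $y$. Apply this with $w=u$ and $w=\lambda u$. □

Call a linear operator *averaged* if it has the form $(1-c)I+cS$ with $0<c<1$ and $\|S\|\le1$. Products and convex combinations of averaged operators are averaged, and the powers of an averaged operator converge strongly by (2.6).

For a $\rho$-nonexpansive $U:\mathbb B\to\mathbb B$ with $U0=0$, put
$$\Delta_U(x)=\rho(0,x)^2-\rho(0,Ux)^2\ge0 .$$
We call $V\in\operatorname{Hol}_0(\mathbb B)$ a *model* of $U$ if $V'(0)$ is averaged and, for each $s<1$,
$$|x-Ux|^2+|Ux-Vx|\le C\Delta_U(x)\qquad(x\in\mathbb B_s).\tag{6.1}$$
Both $U$ and $V$ map $\mathbb B_s$ into itself, and by (2.7) they are Lipschitz there.

**Lemma 6.2.** (i) *If $T\in\operatorname{Hol}_0(\mathbb B)$, then the operators $(1-t)I\oplus tT$, $0<t<1$, and the metric resolvents of $T$ have models.*

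(ii) *If $U_1$ and $U_2$ have models, then so do $U_2U_1$ and $(1-t)U_1\oplus tU_2$, $0<t<1$. Each of these two operators has fixed point set $\operatorname{Fix}(U_1)\cap\operatorname{Fix}(U_2)$.*

*Proof.* (i) For $U=(1-t)I\oplus tT$, inequality (2.8) gives $t(1-t)\rho(x,Tx)^2\le\Delta_U(x)$. By (2.7) and Lemma 6.1, $V=(1-t)I+tT$ is a model.

Now let $U=J_r$, $t=r/(1+r)$ and $z=Ux$. Using (2.8), (2.10) and $\rho(0,Tz)\le\rho(0,z)$, we obtain
$$t\rho(x,Tz)^2\le\Delta_U(x).$$
Hence $|x-z|^2\le C\Delta_U(x)$, and by Lemma 6.1,
$$z=(1-t)(x+e)+tTz,\qquad|e|\le C\Delta_U(x).$$
Let $V=W_r$ be the holomorphic resolvent (2.4) of $T$. If $|e|\le(1-s)/2$, then $z=V(x+e)$, so $|z-Vx|\le C|e|$. Otherwise the same estimate holds because $|z-Vx|\le2$. This proves (6.1). Finally, $V'(0)=(1-t)I+tT'(0)V'(0)$ is averaged, since $T'(0)$ and $V'(0)$ have norm at most one.

(ii) Let $V_i$ be a model of $U_i$. For $U=U_2U_1$, take $V=V_2V_1$. Then
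$$\Delta_U(x)=\Delta_{U_1}(x)+\Delta_{U_2}(U_1x),\tag{6.2}$$
and (6.1) follows from
$$|x-Ux|^2\le2|x-U_1x|^2+2|U_1x-U_2U_1x|^2,$$
$$|Ux-Vx|\le|U_2U_1x-V_2U_1x|+C|U_1x-V_1x| .$$

For $U=(1-t)U_1\oplus tU_2$, take $V=(1-t)V_1+tV_2$. By (2.8),
$$\Delta_U(x)\ge(1-t)\Delta_{U_1}(x)+t\Delta_{U_2}(x).\tag{6.3}$$
By (2.7) and (2.9), $|x-Ux|\le C\max_i|x-U_ix|$, while Lemma 6.1 gives
$$|Ux-Vx|\le C|U_1x-U_2x|^2+|U_1x-V_1x|+|U_2x-V_2x| .$$
Since $|U_1x-U_2x|\le2\max_i|x-U_ix|$, we again obtain (6.1). In both cases $V'(0)$ is averaged.

If $Ux=x$, then $\Delta_U(x)=0$. By (6.2) or (6.3), together with (6.1) for $U_1$ and $U_2$, we get $U_1x=U_2x=x$. The converse inclusion is obvious. □

**Theorem 6.3.** *Let $T_1,\dots,T_N$ be holomorphic self-mappings of $\mathbb B$ with a common fixed point. For each $i$, let $U_i$ be either a metric resolvent of $T_i$ or an operator $(1-t_i)I\oplus t_iT_i$ with $0<t_i<1$. Let $U$ be a $\rho$-combination of $U_1,\dots,U_N$. Then, for each $x\in\mathbb B$, the sequence $(U^nx)$ converges in norm to a point of $\bigcap_i\operatorname{Fix}(T_i)$.*

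*More generally, let $(A_n^{(i)})_n$ be summable approximations of the $U_i$, and let $A_n$ be the corresponding $\rho$-combination of $A_n^{(1)},\dots,A_n^{(N)}$. Then for each $x\in\mathbb B$ there is $\bar x\in\bigcap_i\operatorname{Fix}(T_i)$ such that*
$$\lim_{n\to\infty}|A_nA_{n-1}\cdots A_1x-\bar x|=0 .$$

*Proof.* Conjugation by a Möbius transformation preserves holomorphy, $\rho$ and $\oplus$. We may therefore assume that $T_i0=0$ for all $i$. By Lemma 6.2, $U$ has a model $V$, and $\operatorname{Fix}(U)=\bigcap_i\operatorname{Fix}(T_i)$. Since $V'(0)$ is averaged, Theorem 4.3 shows that all exact orbits of $V$ converge in $(\mathbb B,\rho)$.

Let $x_n=U^nx$ and choose $s\in(|x|,1)$. The orbit stays in $\mathbb B_s$, so (2.7) and (6.1) give
$$\sum_{n\ge0}\rho(x_{n+1},Vx_n)\le C\sum_{n\ge0}\big(\rho(0,x_n)^2-\rho(0,x_{n+1})^2\big)\le C\rho(0,x)^2 .$$
By Proposition 3.1(i), $(x_n)$ converges in $(\mathbb B,\rho)$, and hence in norm. Its limit is fixed by $U$, because $U$ is continuous. The second assertion follows from Remark 3.2 and Proposition 3.1(ii). □

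Taking for $U$ the inductively defined $\rho$-convex combination of metric resolvents, we see that the weak limits in [19, Theorem 3.8] and [25, Theorem 5.3] are norm limits whenever the $T_i$ are holomorphic self-mappings of $\mathbb B$. The approximating operators may be discontinuous.
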